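# Robust versus Faster: Tight Complexity of Constrained Nonconvex-Concave Minimax Optimization with Inexact Gradient Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) minimax algorithms are compared by how many gradient estimates they need and by how rough those estimates may be. We determine the trade-off between the two, up to absolute constants. The setting is smooth nonconvex-concave (NC-C) and nonconvex-strongly concave (NC-SC) problems with convex constraints or regularizers and a bounded dual domain. The primal and dual estimators each have their own bias and variance, and the goal is an $\epsilon$-stationary point of the Moreau envelope, for small $\epsilon$.

The largest tolerable primal bias has order $\epsilon$. At that level, with no variance and a small dual bias, the optimal number of estimates is $\Theta(\epsilon^{-13/4})$ for NC-C problems and $\Theta(\kappa^{5/8}\epsilon^{-2})$ for NC-SC problems with large condition number $\kappa$. The exact-gradient rates $\epsilon^{-3}$ and $\kappa^{1/2}\epsilon^{-2}$ survive if and only if the primal bias is $O(\epsilon^{3/2})$ and $O(\kappa^{-1/4}\epsilon)$, respectively. Primal variance produces a further term of order $\kappa^{3/5}$.

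The lower bounds cover all randomized algorithms with feasible queries. They are worst-case over the dimension, need a nonzero but arbitrarily small error allowance in each estimator, and use objectives that are concave in the dual variable at feasible primal points only.

## 1 Introduction

We study the regularized minimax problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\{\Psi(x,y)=g(x)+f(x,y)-h(y)\}.\tag{1}$$

Here $g$ and $h$ are known convex functions, such as indicators of constraint sets. The coupling $f$ is $\ell$-smooth, possibly nonconvex in $x$, and concave in $y$ for every feasible $x$. Its partial gradients can only be estimated.

An, Liu, Shang and Liu [1] proposed judging a black-box method for (1) by its robustness as well as its speed. A method is more robust if it converges with larger smoothing parameters, and hence with rougher estimates. Their ZO-GDEGA algorithm improves on earlier ZO methods in both respects. It solves NC-C problems with $O(\epsilon^{-6})$ gradient estimates. With exact gradients the optimal count is $\Theta(\epsilon^{-3})$ [13], but the methods that attain it are accelerated, and acceleration can accumulate errors. **Two questions follow.**

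- Can one algorithm have both the optimal rate and the largest possible tolerance to estimation error?
- If not, how many primal and dual estimates does each level of bias and variance cost?

**Table 1.** Number of gradient estimates, with smoothness, dual diameter and initial gap fixed. The symbols $\beta_x$ and $\sigma_x^2$ denote the primal bias and variance. Earlier results have their own assumptions and algorithm classes (Section 2.2). The last three rows are cases of Corollary 1 with a small positive dual bias and no dual variance.

| Estimates | NC-C | NC-SC |
|---|---|---|
| ZO-GDEGA, deterministic $f$ [1] | $O(\epsilon^{-6})$ | $O(\kappa^2\epsilon^{-2})$ |
| Exact [10, 11, 13, 20] | $\Theta(\epsilon^{-3})$ | $\widetilde\Theta(\kappa^{1/2}\epsilon^{-2})$ |
| Unbiased, one fixed variance [17, 18, 22] | $\Theta(\epsilon^{-6})$ | $\widetilde\Theta(\kappa\epsilon^{-4})$ |
| **Primal bias** | $\Theta(\epsilon^{-3}+\beta_x^{1/2}\epsilon^{-15/4})$ | $\Theta(\kappa^{1/2}\epsilon^{-2}+\kappa^{5/8}\beta_x^{1/2}\epsilon^{-5/2})$ |
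| **Primal bias $\epsilon/100$** | $\Theta(\epsilon^{-13/4})$ | $\Theta(\kappa^{5/8}\epsilon^{-2})$ |
| **Primal variance** | $\Theta(\epsilon^{-3}+\sigma_x^{2/5}\epsilon^{-18/5}+\sigma_x^2\epsilon^{-4})$ | $\Theta(\kappa^{1/2}\epsilon^{-2}+\kappa^{3/5}\sigma_x^{2/5}\epsilon^{-12/5}+\sigma_x^2\epsilon^{-4})$ |

**Contributions.** We answer both questions for bounded dual domains.

- We give a gradient descent sliding ascent algorithm (GDSA). It tolerates primal and dual biases within a constant factor of the levels at which (1) becomes unsolvable (Theorems 1 and 3). Its NC-C bound has no logarithmic factor.
- We prove matching lower bounds for all randomized algorithms with feasible queries, in high dimension, whenever neither estimator is required to be exact (Theorem 2). So the answer to the first question is no. The hard instances have primal constraints.
- We identify the whole region of achievable primal and dual budgets, up to constants. Bias in the *primal* estimator is paid for entirely in *dual* estimates.
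- We transfer both bounds to forward-difference methods with inexact function values. We also improve the stochastic NC-C rate of [1] by a factor $\epsilon^{-2}$, using a smaller dual smoothing radius (Section 6).

## 2 Preliminaries and Related Work

### 2.1 Notations

Norms are Euclidean unless marked otherwise. Put $X=\operatorname{dom}g$, $Y=\operatorname{dom}h$ and $\psi(x)=\max_y\Psi(x,y)$. The starting point is the origin, which lies in $X\times Y$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz.

**Definition 1.** A *primal call* at $(x,y)\in X\times Y$ returns a random vector $G$ that satisfies, conditionally on the past,

$$\|\mathbb EG-\nabla_xf(x,y)\|\le\beta_x,\qquad \mathbb E\|G-\mathbb EG\|^2\le\sigma_x^2 .$$

A *dual call* does the same for $\nabla_yf$, with constants $\beta_y,\sigma_y$.

### 2.2 Related Work

**ZO minimax algorithms.** NC-SC problems are treated in [12, 16], and NC-C problems in [1, 19]. These papers give sufficient conditions on the smoothing parameters for particular algorithms.

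**Acceleration with errors.** In convex minimization on a bounded set, acceleration need not accumulate additive gradient errors [5]. For the weaker inexact oracle of Devolder, Glineur and Nesterov [7], it must. An inexact inner minimization over $x$ produces an oracle of the second kind, so that route loses acceleration when $\beta_x$ has order $\epsilon$. Our results place the true answer strictly between the accelerated and unaccelerated rates.

Separate variances are handled for bilinear convex-concave problems in [4]. The paper [23] studies rate against noise amplification for one primal-dual method. The stochastic results of [25] allow nonlinear coupling but keep its gradient exact.

**Lower bounds.** Zero chains and their stochastic version come from [2, 3]. They were applied to NC-SC problems in [10, 20]. For NC-C problems, Pan, Zheng and Li [13] prove $\Omega(\epsilon^{-3})$ for deterministic algorithms. Wu, Gu and Yang [17] prove $\Omega(\epsilon^{-3})$ and, with noise, $\Omega(\epsilon^{-6})$ for zero-respecting algorithms. Like us, both papers require concavity only for $x\in X$. The stochastic term $\kappa\epsilon^{-4}$ is shown to be necessary in [21, 24] for zero-respecting algorithms, and in [18] for randomized algorithms and the gradient of the max function.

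Our instance takes its skeleton from [13]: weighted bilinear chains that share one dual ball. The new ingredient is a saturating coupling that leaves the max function unchanged.

**Upper bounds.** Inexact proximal point methods attain $\widetilde O(\epsilon^{-3})$ [11, 14], and warm starts remove the logarithms [13]. SAPD+ [22] attains $O(\epsilon^{-6})$ with unbiased noise, under a bound on the primal-dual gap. GDSA uses the same kind of outer loop. Its innermost loop is stochastic accelerated gradient sliding [8, 9]. Adding proximal terms to weaken the coupling is an idea used by Wang and Li [15].

## 3 GDSA for NC-C Problems

The following assumptions hold throughout. The NC-C case is $\mu=0$.

**Assumption 1.** The function $f$ is $\ell$-smooth on $\mathbb R^{d_x}\times\mathbb R^{d_y}$. For each $x\in X$, $f(x,\cdot)$ is $\mu$-strongly concave on $Y$, where $0\le\mu\le\ell$.

**Assumption 2.** The functions $g,h$ are proper, convex and lower semicontinuous. Moreover, $\operatorname{diam}Y\le D$ and $\psi(0)-\inf\psi\le\Delta$.

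We describe the algorithm in units where $\ell=\epsilon=1$. These are obtained by replacing $\Psi(x,y)$ with $\ell\epsilon^{-2}\Psi(\epsilon x/\ell,\epsilon y/\ell)$. Let $\nu=\max\{\mu,1/(8D^2)\}$. For a center $w$, define

$$\phi=f+\tfrac12\|x-w\|^2+\tfrac\mu2\|y\|^2,\qquad \tilde g=g+\tfrac12\|x-w\|^2,\qquad \tilde h=h+\tfrac\nu2\|y\|^2 .$$

Then $\phi$ is convex-concave on $X\times Y$, and $F=\tilde g+\phi-\tilde h$ is $1$-strongly convex and $\nu$-strongly concave. Each call gives an estimate of a partial gradient of $\phi$ with the errors of Definition 1. Put $A_j=j(j+1)/2$ and $\tau_j=2/(j+1)$.

> **Algorithm 1: GDSA**, with parameters $\lambda\ge12$ and integers $m,k,q,J$.
>
> **Main loop.** Set $Z^0=(0,0)$, and write $Z^t=(x^t,y^t)$. For $t=0,\dots,J-1$, set $Z^{t+1}=\mathrm{Solve}(x^t,Z^t)$. Output $\hat x$ uniformly from $x^0,\dots,x^{J-1}$.
>
> **Solve$(w,Z)$.** Use center $w$ and set $(u,v)=Z$. Repeat $(u,v,\bar x,\bar y)\leftarrow\mathrm{Epoch}(u,v)$ a total of $\lceil39\lambda\rceil$ times. Return the average of the pairs $(\bar x,\bar y)$.
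>
> **Epoch$(u,v)$.** Set $x_0=u$ and $y_0=v_0=v$. For $j=1,\dots,m$:
> 1. Set $z_j=(1-\tau_j)y_{j-1}+\tau_jv_{j-1}$ and compute $x_j$ by (2).
> 2. Set $(\bar v_j,v_j)=\mathrm{Slide}(\varphi_j,\frac{12}{\lambda j},v_{j-1})$, where $\varphi_j(v')=\tau_j^{-1}\phi\big(x_j,(1-\tau_j)y_{j-1}+\tau_jv'\big)$.
> 3. Set $y_j=(1-\tau_j)y_{j-1}+\tau_j\bar v_j$.
>
> Set $z_{m+1}=y_m$ and compute $x_{m+1}$ by (2). Return $\big(x_{m+1},\,v_m,\,A_m^{-1}\sum_{j=1}^m jx_j,\,y_m\big)$.

### 3.1 Update rule of $x$

Let $G_j$ be the average of $q$ estimates of $\nabla_x\phi(x_{j-1},z_j)$. Then

$$x_j=\arg\min_x\Big\{\tilde g(x)+\langle G_j,x\rangle+\tfrac\lambda2\|x-u\|^2\Big\}.\tag2$$

As in [1], this is a proximal gradient step that uses a trial dual point. Here the anchor $u$ stays fixed for the whole epoch.

### 3.2 Sliding update rule of $y$

The procedure $\mathrm{Slide}(\varphi,\gamma,v)$ sets $v^0=\bar v^0=v$, $H=\tilde h+\frac\gamma2\|\cdot-v\|^2$ and $p_i=\gamma(A_k+A_{i-1})$. For $i=1,\dots,k$, it obtains an estimate $G^i$ of $\nabla\varphi$ at $\underline v^i=(1-\tau_i)\bar v^{i-1}+\tau_iv^{i-1}$ and sets

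$$v^i=\arg\min_{y}\Big\{i\big[H(y)-\langle G^i,y\rangle\big]+\tfrac{p_i}2\|y-v^{i-1}\|^2\Big\},\qquad \bar v^i=(1-\tau_i)\bar v^{i-1}+\tau_iv^i.\tag3$$

It returns $(\bar v^k,v^k)$. Each gradient of $\varphi_j$ equals $\nabla_y\phi$ at a feasible point, so each step costs one dual call.

**A high-level idea.** An accelerated dual run takes about $\nu^{-1/2}$ steps, and each inexact move of $x$ during the run loses about $\beta_x^2$. The anchor cuts the loss per move to $\beta_x^2/\lambda$. It also allows an epoch to contain only about $\nu^{-1/2}/\lambda$ moves. The accumulated loss is therefore about $\beta_x^2\nu^{-1/2}/\lambda^2$. In exchange, each move must be followed by about $\sqrt\lambda$ dual steps.

## 4 GDSA for NC-SC Problems

When $\mu>0$, one change is needed. The first invocation of Solve is run $1+\lceil\ln(1+\mu D^2)\rceil$ times in succession, always with center $0$, each run starting from the previous output. This removes the initial dual error. For $\mu=0$ the count is one, so a single analysis covers both cases.

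## 5 Theoretical Analysis

### 5.1 Termination Criterion

The function $\psi$ is $\ell$-weakly convex. Its Moreau envelope $\psi_{1/2\ell}(x)=\min_p\{\psi(p)+\ell\|p-x\|^2\}$ has gradient $2\ell(x-p)$, where $p$ is the minimizer [6].

**Definition 2.** Consider a randomized algorithm that knows $g$, $h$ and all parameters, makes at most $N_x$ primal and $N_y$ dual calls, and outputs $\hat x\in X$. It *succeeds* if $\mathbb E\|\nabla\psi_{1/2\ell}(\hat x)\|\le\epsilon$ in every dimension, for all problems satisfying Assumptions 1 and 2 and all estimators satisfying Definition 1.

Let $\kappa=\ell/\mu$, with $\kappa=\infty$ if $\mu=0$. The results depend on the scale-invariant quantities

$$T=\frac{\ell\Delta}{\epsilon^2},\quad R=\min\Big\{\sqrt\kappa,\frac{\ell D}\epsilon\Big\},\quad b=\frac{\beta_x}\epsilon,\quad s_x=\frac{\sigma_x}\epsilon,\quad s_y=\frac{\sigma_y}\epsilon,$$

and on $T'=T+\ln(1+\mu\ell D^2/\epsilon^2)$. For NC-C problems $T'=T$. For NC-SC problems $T'\le2T$ once $\epsilon$ is small.

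**Definition 3.** A pair $(n_x,n_y)$ is *admissible* if

$$n_x\ge\max\{R,\ s_x^2\},\qquad n_y\ge\max\{R,\ R^{5/4}b^{1/2},\ R^2s_y^2\},\qquad n_xn_y^4\ge R^6s_x^2 .\tag4$$

### 5.2 Upper Bounds

**Theorem 1.** *Let $R,T\ge1$, $\beta_x\le\epsilon/100$ and $\beta_y\le\epsilon/(100R)$. For every admissible pair $(n_x,n_y)$, GDSA with suitable parameters succeeds with $N_x=O(T'n_x)$ and $N_y=O(T'n_y)$. The hidden constants are absolute.*

The parameters and the proof are in Appendix A.

### 5.3 Lower Bounds

**Key technical challenge.** In a bilinear chain, each dual coordinate pulls on the next primal coordinate. We want to delay that pull by inserting a path of $k$ further dual coordinates. But a flexible path changes the max function. Coupling the next primal coordinate to the start of the path avoids this, but then one large dual query exposes that coordinate.

We use a coupling that acts through the start of the path while the path is nearly unstretched, and saturates otherwise. Every dual maximizer lies in the unsaturated region. Until the path has been crossed, the pull is $O(\epsilon k^2/\sqrt R)$ at *every* query. A bias $\beta_x$ therefore hides it for $k$ up to order $R^{1/4}b^{1/2}$.

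**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $R,T\ge C_0$, $\beta_x+\sigma_x>0$ and $\beta_y+\sigma_y>0$. If an algorithm succeeds with budgets $N_x,N_y$, then $(CN_x/T,\,CN_y/T)$ is admissible. This remains true if each call also returns $f(x,y)$ to within any prescribed positive tolerance.*

**Corollary 1.** *Suppose the hypotheses of Theorems 1 and 2 hold and $T'\le2T$. Then the least total budget $N_x+N_y$ of a successful algorithm is*

$$\Theta\Big(T\Big[R+R^{5/4}b^{1/2}+R^{6/5}s_x^{2/5}+s_x^2+R^2s_y^2\Big]\Big).$$

*Proof.* Taking both $n_x$ and $n_y$ equal to the bracket gives an admissible pair. Conversely, (4) forces $\max\{n_x,n_y\}$ to be at least each of the five terms. ∎

The second and third terms are the new ones. The third equals $R^{4/5}(R^2s_x^2)^{1/5}$. It is thus dominated whenever $\sigma_x=\sigma_y$, and cannot be seen in a model with one variance parameter.

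The restrictions on the biases in Theorem 1 are necessary up to constants.

**Theorem 3.** *Let $R\ge16$ and $T\ge5$. If $\beta_x\ge3\epsilon$ or $\beta_y\ge24\epsilon/R$, then no algorithm succeeds.*

Theorem 2 is proved in Appendix B, and Theorem 3 in Appendix C.

## 6 Applications to ZO Estimators

### 6.1 Forward Differences

Fix $\beta_x,\beta_y>0$, and use the smoothing parameters $\mu_1=\beta_x/(3\ell\sqrt{d_x})$ and $\mu_2=\beta_y/(3\ell\sqrt{d_y})$. A *primal difference vector* at a feasible point has entries $[f(x+\mu_1e_i,y)-f(x,y)]/\mu_1$. Each evaluation may carry its own arbitrary error of size at most $\ell\mu_1^2$, which is the order of the truncation error. Dual difference vectors are defined likewise with $\mu_2$.

**Corollary 2.** *Under the hypotheses of Corollary 1 with $\sigma_x=\sigma_y=0$, consider methods that access $f$ only through these vectors. The optimal dimension-independent budgets are $\Theta(TR)$ primal vectors and $\Theta(T[R+R^{5/4}b^{1/2}])$ dual vectors.*

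The proof is in Appendix C. For NC-C problems, take $\mu_1$ of order $\epsilon/\sqrt{d_x}$, which is the primal tolerance in [1, Theorem 3], and $\mu_2$ of order $\epsilon^2/\sqrt{d_y}$. GDSA then uses

$$O\big(d_x\epsilon^{-3}+d_y\epsilon^{-13/4}\big)$$

function values. Neither exponent can be lowered within this class of methods.

### 6.2 Stochastic Two-Point Estimators

The spherical estimator used in [1] has as its mean the average of the partial gradient over a ball of radius $\mu_1$ or $\mu_2$. Hence $\beta_x\le\ell\mu_1$ and $\beta_y\le\ell\mu_2$.

**Corollary 3.** *Let $R,T\ge1$, $\mu_1\le\epsilon/(100\ell)$ and $\mu_2\le\epsilon/(100\ell R)$. Suppose the two estimators have variances at most $d_x\sigma^2$ and $d_y\sigma^2$, where $\sigma\ge\epsilon$. Then GDSA needs $O\big(T'(d_x+R^2d_y)\sigma^2\epsilon^{-2}\big)$ sample function values.*

*Proof.* Apply Theorem 1 with $n_x=R+d_x\sigma^2/\epsilon^2$ and $n_y=R^2d_y\sigma^2/\epsilon^2\ge R^2$. ∎

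For NC-C problems this is $O(d_x\epsilon^{-4}+d_y\epsilon^{-6})$, the order that the first-order rates of [22] suggest. The bound in [1] is $O(d_x\epsilon^{-6}+d_y\epsilon^{-8})$, with the larger radius $\mu_2=O(\epsilon)$. That radius does not contradict Theorem 3, because spherical smoothing of exact values has more structure than Definition 1 records.

## 7 Conclusions and Future Work

For constrained problems of the form (1), optimal speed and optimal robustness cannot be had together, and (4) gives the trade-off up to constants.

Two cases are not settled. First, our hard instances have primal constraints and are concave in $y$ only for feasible $x$. If concavity holds for all $x\in\mathbb R^{d_x}$, as in [1], Theorem 1 still applies, but we do not know whether the two new terms are necessary. Second, the lower bounds count gradient estimates. They do not bound the cost of methods that use exact function values in other ways.

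## References

[1] W. An, Y. Liu, F. Shang, H. Liu. Robust and faster zeroth-order minimax optimization: complexity and applications. *NeurIPS*, 2024.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] Y. Chen, G. Lan, Y. Ouyang. Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.*, 2014.

[5] A. d'Aspremont. Smooth optimization with approximate gradient. *SIAM J. Optim.*, 2008.

[6] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

[7] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

[8] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

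[9] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.*, 2022.

[10] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.

[11] T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. *COLT*, 2020.

[12] S. Liu et al. Min-max optimization without gradients: convergence and applications to black-box evasion and poisoning attacks. *ICML*, 2020.

[13] S. Pan, T. Zheng, J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235.

[14] K. Thekumparampil, P. Jain, P. Netrapalli, S. Oh. Efficient algorithms for smooth minimax optimization. *NeurIPS*, 2019.

[15] Y. Wang, J. Li. Improved algorithms for convex-concave minimax optimization. *NeurIPS*, 2020.

[16] Z. Wang, K. Balasubramanian, S. Ma, M. Razaviyayn. Zeroth-order algorithms for nonconvex–strongly-concave minimax problems with improved complexities. *J. Global Optim.*, 2022.

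[17] Q. Wu, Z. Gu, J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233.

[18] W. Wu et al. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[19] Z. Xu, Z. Wang, J. Shen, Y. Dai. Derivative-free alternating projection algorithms for general nonconvex-concave minimax problems. *SIAM J. Optim.*, 2024.

[20] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. *UAI*, 2021.

[21] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[22] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: an accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

[23] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. Robust accelerated primal-dual methods for computing saddle points. arXiv:2111.12743.

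[24] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[25] Optimal oracle complexity of saddle-point problems with nonlinear coupling. arXiv:2612.50851.

## Appendix A. Proof of Theorem 1

We use the units $\ell=\epsilon=1$. Thus $\Delta=T$, $\beta_x=b$, $\sigma_x=s_x$, $\sigma_y=s_y$ and $\nu\ge1/(8R^2)$. Proximal maps are Lipschitz, so all iterates are square integrable.

### A.1 The dual procedure

**Lemma 1.** *Let $\varphi$ be concave on $Y$, and suppose that on $Y$*

$$\varphi(y')\ge\varphi(y)+\langle\nabla\varphi(y),y'-y\rangle-\tfrac\tau2\|y'-y\|^2.$$

*Let $\gamma A_k\ge4\tau$. For any $y\in Y$ fixed before the call, the output $(\bar v,v^+)$ of $\mathrm{Slide}(\varphi,\gamma,v)$ satisfies*

$$(\varphi-\tilde h)(y)-(\varphi-\tilde h)(\bar v)+\tfrac\gamma2\|\bar v-v\|^2\le\gamma\|y-v\|^2-\gamma\|y-v^+\|^2+\mathrm{err},$$

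*where $\mathbb E\,\mathrm{err}\le\frac{\beta_y^2}{2\nu}+\frac{2\sigma_y^2}{\gamma k}$.*

*Proof.* Put $d^i=v^i-v^{i-1}$. Then $\bar v^i-\underline v^i=\tau_id^i$ and $A_i\tau_i^2\le2$. The quadratic bound at $\underline v^i$, followed by concavity, gives

$$A_i\varphi(\bar v^i)\ge A_{i-1}\varphi(\bar v^{i-1})+i\varphi(y)+i\langle\nabla\varphi(\underline v^i),v^i-y\rangle-\tau\|d^i\|^2 .$$

The objective in (3) is strongly convex with modulus $p_i+i\gamma+i\nu=p_{i+1}+i\nu$. Hence

$$i\big[H(v^i)-H(y)-\langle G^i,v^i-y\rangle\big]\le\tfrac{p_i}2\|y-v^{i-1}\|^2-\tfrac{p_{i+1}+i\nu}2\|y-v^i\|^2-\tfrac{p_i}2\|d^i\|^2 .$$

Write $G^i=\nabla\varphi(\underline v^i)+\delta^i+\zeta^i$, where $\|\delta^i\|\le\beta_y$ and $\zeta^i$ is conditionally centered. By Young's inequality,

$$i\langle\delta^i+\zeta^i,v^i-y\rangle\le\tfrac{i\nu}2\|y-v^i\|^2+\tfrac{\gamma A_k}4\|d^i\|^2+E_i,$$

where

$$E_i=\frac{i\beta_y^2}{2\nu}+\frac{i^2\|\zeta^i\|^2}{\gamma A_k}+i\langle\zeta^i,v^{i-1}-y\rangle .$$

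Since $p_i/2\ge\tau+\gamma A_k/4$, these three inequalities combine to give

$$i[\varphi(y)-H(y)+H(v^i)]-A_i\varphi(\bar v^i)+A_{i-1}\varphi(\bar v^{i-1})\le\tfrac{p_i}2\|y-v^{i-1}\|^2-\tfrac{p_{i+1}}2\|y-v^i\|^2+E_i .$$

Sum over $i$ and divide by $A_k$. We have $p_1=\gamma A_k$, $p_{k+1}=2\gamma A_k$ and $A_kH(\bar v^k)\le\sum_i iH(v^i)$. Expanding $H$ gives the claim with $\mathrm{err}=\sum_iE_i/A_k$. The bound on its mean follows from $\sum_ii^2/A_k^2\le2/k$. ∎

### A.2 One epoch

**Lemma 2.** *Let $\lambda\ge12$ and $k\ge2\sqrt\lambda$. For any $(x,y)\in X\times Y$ fixed before the call, the output $(u^+,v^+,\bar x,\bar y)$ of $\mathrm{Epoch}(u,v)$ satisfies*

$$\mathbb E[F(\bar x,y)-F(x,\bar y)]\le\frac\lambda2\mathbb E\big[\|x-u\|^2-\|x-u^+\|^2\big]+\frac{12}{\lambda A_m}\mathbb E\big[\|y-v\|^2-\|y-v^+\|^2\big]+\mathcal E,$$

*where*

$$\mathcal E=\frac{\beta_x^2}2+\frac{6m\beta_x^2}\lambda+\frac{8m\sigma_x^2}{\lambda q}+\frac{\beta_y^2}{2\nu}+\frac{m\lambda\sigma_y^2}{6k}.\tag5$$

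*Proof.* Define

$$K_j=\tilde g+\phi(\cdot,y_j)+\tfrac\lambda2\|\cdot-u\|^2,\qquad d_j=\|x_j-x_{j-1}\|,\qquad \eta_j=G_j-\nabla_x\phi(x_{j-1},z_j),$$

and let $V=\sum_{j=1}^m\|\bar v_j-v_{j-1}\|^2$.

*Dual steps.* Lemma 1 applies to $\varphi_j$ with $\tau=\tau_j$ and $\gamma=12/(\lambda j)$. We have $j\varphi_j(\bar v_j)=A_j\phi(x_j,y_j)$. By concavity,

$$j\varphi_j(y)\ge A_{j-1}\phi(x_j,y_{j-1})+j\phi(x_j,y).$$

Multiply the inequality of Lemma 1 by $j$, and add $j[\tilde g(x_j)+\frac\lambda2\|x_j-u\|^2]$ to both sides. This gives

$$\begin{aligned}&j\big[F(x_j,y)+\tilde h(\bar v_j)+\tfrac\lambda2\|x_j-u\|^2\big]+\tfrac6\lambda\|\bar v_j-v_{j-1}\|^2\\&\qquad\le A_jK_j(x_j)-A_{j-1}K_{j-1}(x_j)+\tfrac{12}\lambda\big(\|y-v_{j-1}\|^2-\|y-v_j\|^2\big)+j\,\mathrm{err}_j .\end{aligned}$$

Now sum over $j$. Since $\bar y=A_m^{-1}\sum_j j\bar v_j$ and $\|x_1-u\|=d_1$, Jensen's inequality yields

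$$\begin{aligned}A_m[F(\bar x,y)+\tilde h(\bar y)]+\tfrac\lambda2d_1^2+\tfrac6\lambda V\le{}&A_mK_m(u^+)+\sum_{j=1}^mA_j[K_j(x_j)-K_j(x_{j+1})]\\&+\tfrac{12}\lambda\big(\|y-v\|^2-\|y-v^+\|^2\big)+\sum_{j=1}^m j\,\mathrm{err}_j .\end{aligned}\tag6$$

*Cost of moving $x$.* By (2), the vector $e_j=\nabla_x\phi(x_j,y_j)-G_j$ is a subgradient of $K_j$ at $x_j$. Its norm is at most $2d_j+\|y_j-z_j\|+\|\eta_j\|$. Strong convexity of $K_j$ gives

$$K_j(x_j)-K_j(x_{j+1})\le\|e_j\|d_{j+1}-\tfrac\lambda2d_{j+1}^2\le\tfrac3\lambda\big(4d_j^2+\|y_j-z_j\|^2+\|\eta_j\|^2\big)-\tfrac\lambda4d_{j+1}^2 .$$

Here $A_j\|y_j-z_j\|^2\le2\|\bar v_j-v_{j-1}\|^2$. For $j\ge2$ we have $A_j\le3A_{j-1}$, so $12A_j/\lambda\le\lambda A_{j-1}/4$. Therefore

$$\sum_{j=1}^mA_j[K_j(x_j)-K_j(x_{j+1})]\le\tfrac{12}\lambda d_1^2+\tfrac6\lambda V+\tfrac3\lambda\sum_{j=1}^mA_j\|\eta_j\|^2-\tfrac\lambda4A_md_{m+1}^2 .\tag7$$

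*Last step.* The function $\phi(\cdot,\bar y)$ is convex and $2$-smooth, so

$$\phi(u^+,\bar y)\le\phi(x,\bar y)+\langle\nabla_x\phi(x_m,\bar y),u^+-x\rangle+d_{m+1}^2.$$

The objective in (2) is $(\lambda+1)$-strongly convex. Together these facts give

$$K_m(u^+)\le F(x,\bar y)+\tilde h(\bar y)+\tfrac\lambda2\|x-u\|^2-\tfrac{\lambda+1}2\|x-u^+\|^2+d_{m+1}^2+\langle\eta_{m+1},x-u^+\rangle .\tag8$$

Each $\eta_j$ has the form $\delta_j+\zeta_j$, where $\|\delta_j\|\le\beta_x$, $\zeta_j$ is conditionally centered, and $\mathbb E\|\zeta_j\|^2\le\sigma_x^2/q$. The last term of (8) is thus at most

$$\tfrac12\beta_x^2+\tfrac12\|x-u^+\|^2+\tfrac2\lambda\|\zeta_{m+1}\|^2+\tfrac\lambda8d_{m+1}^2+\langle\zeta_{m+1},x-x_m\rangle .$$

Insert (7) and (8) into (6). The terms in $V$ cancel, and those in $d_1$ and $d_{m+1}$ can be dropped because $\lambda\ge12$. Divide by $A_m$ and take expectations. The bounds $\mathbb E\|\eta_j\|^2\le2\beta_x^2+2\sigma_x^2/q$, $\sum_jA_j\le mA_m$ and $\sum_jj^2\le mA_m$ give (5). ∎

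### A.3 Parameters

Let $\lambda_0=\min\{R,(n_y/R)^2\}$. By (4), $\max\{1,b\sqrt R\}\le\lambda_0\le R$. Choose

$$\lambda=400\lambda_0,\qquad m=\Big\lceil\frac7{\lambda\sqrt\nu}\Big\rceil,\qquad q=1+\Big\lceil\frac{8000m\sigma_x^2}\lambda\Big\rceil,$$

$$k=\lceil2\sqrt\lambda+200m\lambda\sigma_y^2\rceil,\qquad J=\lceil200T\rceil .$$

Then $m\le1+20R/\lambda$ and $m\lambda\le420R$. Each term of (5) is at most $10^{-3}$. For the second term, use $6mb^2/\lambda\le6b^2/\lambda+120Rb^2/\lambda^2$. Hence $\mathcal E\le1/200$.

One invocation of Solve makes

- $O(\lambda mq)=O(R+R^2s_x^2/\lambda_0^2)$ primal calls, and
- $O(\lambda mk)=O(R\sqrt{\lambda_0}+R^2s_y^2)$ dual calls.

By (4), $R^2s_x^2/\lambda_0^2=\max\{s_x^2,R^6s_x^2/n_y^4\}\le n_x$. So these counts are $O(n_x)$ and $O(n_y)$. Solve is invoked $O(T')$ times, which gives the stated budgets.

### A.4 The outer loop

Write $\|(x,y)\|_\nu^2=\|x\|^2+\nu\|y\|^2$. Let $Z_w=(x_w,y_w)$ be the saddle point of $F$ with center $w$. Then

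$$F(x,y_w)-F(x_w,y)\ge\tfrac12\|(x,y)-Z_w\|_\nu^2 .\tag9$$

Sum Lemma 2 over the epochs with $(x,y)=Z_w$. Using $12/(\lambda A_m)\le\lambda\nu/2$, (9) and Jensen's inequality, we get

$$\mathbb E\|\mathrm{Solve}(w,Z)-Z_w\|_\nu^2\le\tfrac1{39}\|Z-Z_w\|_\nu^2+2\mathcal E .\tag{10}$$

Next apply (9) for two centers $w,w'$, each at the other's saddle point, and add. This gives $\|Z_w-Z_{w'}\|_\nu^2\le2\langle w-w',x_w-x_{w'}\rangle$, so

$$\|Z_w-Z_{w'}\|_\nu\le2\|w-w'\| .\tag{11}$$

Let $\tilde\psi(x)=\max_y\{\Psi(x,y)-\frac{\nu-\mu}2\|y\|^2\}$. Then $\psi-\frac1{16}\le\tilde\psi\le\psi$, and $x_w$ attains

$$M(w)=\min_x\{\tilde\psi(x)+\|x-w\|^2\}.$$

Write $Z_t^*=(x_t^*,y_t^*)$ for the saddle point with center $x^t$, and set

$$r_t=\mathbb E\|x^t-x^*_t\|^2,\qquad a_t=\mathbb E\|Z^{t+1}-Z^*_t\|_\nu^2 .$$

Initially, $\|Z_0^*\|_\nu^2\le T+\frac1{16}+\nu D^2\le T+1+\mu D^2$. The repeated first invocation and (10) therefore give $a_0\le\frac{T+1}{39}+3\mathcal E\le T$.

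By (11),

$$\|Z^{t+1}-Z_{t+1}^*\|_\nu\le3\|Z^{t+1}-Z_t^*\|_\nu+2\|x^t-x_t^*\|.$$

Cauchy–Schwarz and (10) now give $a_{t+1}\le\frac13(a_t+r_t)+2\mathcal E$. With all sums taken over $0\le t<J$, it follows that

$$\sum a_t\le\tfrac32T+\tfrac12\sum r_t+3J\mathcal E .$$

Testing the minimum that defines $M(x^{t+1})$ at $x_t^*$ gives $\mathbb EM(x^{t+1})\le\mathbb EM(x^t)-r_t+a_t$. Hence $\sum r_t\le T+\frac1{16}+\sum a_t$. Combining the two bounds,

$$\frac1J\sum r_t\le\frac{6T}J+6\mathcal E\le\frac1{16}.$$

Finally, let $p_w$ minimize $\psi+\|\cdot-w\|^2$. Adding the strong convexity inequalities at $p_w$ and $x_w$ gives $\|p_w-x_w\|^2\le\frac1{16}$. Therefore $\mathbb E\|\nabla\psi_{1/2}(\hat x)\|\le2(\frac14+\frac14)=1$. ∎

## Appendix B. Proof of Theorem 2

Notation is local to this appendix. Rescale so that $\ell=13$ and $\epsilon=1/50$. Then $\Delta=T/32500$, $D\ge R/650$ and $\mu\le13/R^2$. Take $C_0=32500$ and set

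$$J=\lfloor T/32500\rfloor,\qquad n=\lfloor R/2600\rfloor,\qquad \theta=n^{-1/2},\qquad \mu_0=\frac1{16n^2}\ge\mu .$$

Let $k\ge1$ be any integer, and put $A=\theta k^2$.

### B.1 The chain

**Primal coordinates.** There are $J$ stages. Stage $s$ has coordinates $x_{s,i}=w_i\xi_{s,i}$ for $0\le i\le n$. The weights are $w_0=w_n=1$ and $w_i=\theta$ otherwise, so $\sum_iw_i^2\le3$. Let $X_0$ be the box on which every $\xi_{s,i}\in[0,1]$.

A *link* is a pair $a=(s,i)$ with $i\ge1$. Put $c_a(x)=\theta(\xi_{s,i-1}-\xi_{s,i})$.

**Dual coordinates.** Each link has a path $y_a$ with coordinates $y_{a,j}=w_j'\eta_{a,j}$ for $0\le j\le k$. The weights are $w_0'=w_k'=1$ and $w_j'=k^{-1/2}$ otherwise, so $\sum_j(w'_j)^2\le3$. Put

$$r_a=y_{a,0}-y_{a,k},\qquad Q(y_a)=\frac1{2k}\sum_{j=1}^k(\eta_{a,j-1}-\eta_{a,j})^2 .$$

**The function.** Let $\omega$ be the odd function with $\omega'(r)=\min\{1,(2-|r|/A)_+\}$. Then $\omega(r)=r$ for $|r|\le A$, $|\omega|\le3A/2$, and $\omega'$ is $1/A$-Lipschitz. Let $W(t,r)=tr-\omega(t)\omega(r)$. With the convention $x_{0,n}=1$, define

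$$U(x)=-\sum_{s=1}^Jx_{s-1,n}\,x_{s,0},\qquad f_0(x,y)=U(x)+\sum_a\big[c_a(x)y_{a,0}-Q(y_a)+W(\theta\xi_a,r_a)\big].$$

For $0\le t\le\theta$, we have

$$W=t(r-\omega(r)),\qquad \partial_tW=r-\omega(r),\qquad\partial_rW=t(1-\omega'(r)).\tag{12}$$

Finally, define

$$\Pi(c)=\max_{\|y\|\le2n}\Big\{\sum_a[c_ay_{a,0}-Q(y_a)]-\tfrac{\mu_0}2\|y\|^2\Big\}.$$

**Lemma 3.**

1. *The function $f_0$ is $12$-smooth on the whole space, and it is concave in $y$ for each $x\in X_0$.*
2. *For $x\in X_0$, $\ \max_{\|y\|\le2n}\{f_0(x,y)-\frac{\mu_0}2\|y\|^2\}=U(x)+\Pi(c(x))$.*
3. *The function $\Pi$ is convex and nonnegative, $\Pi(0)=0$, and $\Pi(c)\ge n\|c\|-\frac18$.*

*Proof.* (1) The function $U$ is $1$-smooth. Since $\|c(x)\|\le2\|x\|$, the bilinear term is $2$-smooth. Since $Q(y_a)\le2\|y_a\|^2$, the path term is $4$-smooth.

The Hessian of $W$ has diagonal entries at most $3/2$ in absolute value and off-diagonal entries in $[0,1]$. The linear map $(x,y)\mapsto(\theta\xi_a,r_a)_a$ has squared norm at most $2$. So the last term is $5$-smooth, and the total is $12$.

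By Cauchy–Schwarz, $Q(y_a)-r_a^2/(2k^2)$ is a positive semidefinite quadratic form. By (12), $\partial_rW(t,\cdot)$ is Lipschitz with constant $\theta/A=1/k^2$ for $0\le t\le\theta$. Hence $W(t,r)-r^2/(2k^2)$ is concave in $r$. These two facts give concavity in $y$.

(2) Let $y$ attain $\Pi(c(x))$, and fix a link $a$. Put $t_0=c_a$, $t_{k+1}=0$, and $t_j=(\eta_{a,j-1}-\eta_{a,j})/k$ for $1\le j\le k$. For some $\mu'\ge\mu_0$, the optimality conditions read

$$t_j-t_{j+1}=\mu'(w'_j)^2\eta_{a,j},\qquad0\le j\le k .$$

If $\eta_{a,k}\ge0$, backward induction shows that every $\eta_{a,j}\ge0$ and that $0\le t_k\le\dots\le t_0$. The case $\eta_{a,k}\le0$ is symmetric. Thus

$$|r_a|=k\Big|\sum_{j=1}^kt_j\Big|\le k^2|c_a|\le A .$$

By (12), every $W$ term and its $y$-gradient vanish at $y$. So $y$ also satisfies the optimality conditions of the concave problem in part 2, and the two values agree.

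(3) Only the last inequality needs proof. For $c\ne0$, take $\eta_{a,j}=nc_a/\|c\|$ for all $j$. Then $Q(y_a)=0$ and $\|y\|^2\le3n^2$, so $\Pi(c)\ge n\|c\|-\frac3{32}$. ∎

Order the coordinates stage by stage. Within stage $s$, use the order

$$x_{s,0},\ \ y_{(s,1),0},\dots,y_{(s,1),k},\ \ x_{s,1},\ \ y_{(s,2),0},\dots,\ \ x_{s,n}.$$

Number the positions $1,\dots,L$.

**Lemma 4.** *Suppose $x\in X_0$ and $(x,y)$ vanishes after position $\iota$. Then the only partial derivatives of $f_0$ after position $\iota$ that can be nonzero are the following.*

1. *The derivative in a dual coordinate at position $\iota+1$. If this coordinate is some $y_{a,0}$, its size is at most $\theta$.*
2. *The derivative in a coordinate $x_{s,0}$ at position $\iota+1$. Its size is at most $1$.*
3. *The derivative in $x_a$, when $\iota$ lies in the path $y_a$. If $\iota$ is not the last position of that path, its size is at most $2A$.*

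*Proof.* Consider a coordinate after position $\iota$. It vanishes, as do all later coordinates.

- For $y_{(s,i),0}$, the derivative is $\theta\xi_{s,i-1}$.
- For $y_{a,j}$ with $j\ge1$, we have $\xi_a=0$. Only $Q$ contributes, and the derivative is a multiple of $y_{a,j-1}$.
- For $x_{s,0}$, the derivative is $-x_{s-1,n}$.
- For $x_a$ with $a=(s,i)$, (12) shows that the derivative is $-(\theta/w_i)\,[y_{a,k}+\omega(r_a)]$.

All three claims follow. ∎

### B.2 Hiding the coordinates

Replace each of the $L$ coordinates by a block of $M$ coordinates. In each block, choose a secret index uniformly and independently. We write $(\mathbf x,\mathbf y)$ for a point of the large space and $(x,y)$ for its entries at the secret indices.

Let $X$ be the product, over the primal blocks, of the simplices $\{u\ge0:\sum_lu_l\le w_i\}$. Let $Y=\{\|\mathbf y\|\le2n\}$. Let $g$ and $h$ be their indicators, which do not depend on the secrets. Define

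$$f(\mathbf x,\mathbf y)=f_0(x,y)-\tfrac{\mu_0}2\|\mathbf y\|^2 .$$

By Lemma 3, $\psi(\mathbf x)=U(x)+\Pi(c(x))$ on $X$. In particular, $\psi(0)=0$ and $\psi\ge-J$. Since also $4n\le D$, Assumptions 1 and 2 hold.

**Lemma 5.** *If $x_{J,n}\le1/4$, then $\|\nabla\psi_{1/2\ell}(\mathbf x)\|\ge1/20$.*

*Proof.* Let $\mathbf p$ be the proximal point, so that the gradient is $\zeta=26(\mathbf x-\mathbf p)$. If $p_{J,n}\ge1/2$, the claim is immediate. Otherwise, let $s$ be the first stage with $p_{s,n}<1/2$. Then $p_{s-1,n}\ge1/2$.

Put $V=n\|c(p)\|$. Within a stage, Cauchy–Schwarz shows that any two normalized coordinates $\xi$ of $p$ differ by at most $n$ times the norm of that stage's part of $c(p)$.

Define $p'\ge p$ as follows. In stage $s$, raise all normalized coordinates to $1$. In every other stage, raise them to their maximum over that stage. Then $c(p')=0$ and $\|p'-p\|^2\le3(1+V^2)$.

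Lift $p'$ to a point $\mathbf p'\in X$. In each block it suffices to remove from the other entries no more mass than was added to the secret entry. Hence $\|\mathbf p'-\mathbf p\|\le\sqrt6(1+V)$.

First-order optimality of $\mathbf p$ and convexity of $\Pi$ give

$$\Pi(c(p))-\langle\nabla U(p),p'-p\rangle\le\|\zeta\|\,\|\mathbf p'-\mathbf p\| .$$

Every entry of $-\nabla U(p)$ is nonnegative. Its entry at $(s,0)$ is $p_{s-1,n}\ge1/2$, and $1-p_{s,0}\ge\frac12-V$. So the left side is at least

$$V-\tfrac18+\tfrac12\big(\tfrac12-V\big)\ge\tfrac18(1+V).$$

Therefore $\|\zeta\|\ge1/(8\sqrt6)>1/20$. ∎

### B.3 The estimators

For error levels $(\beta,\sigma)$, define

$$\pi(t)=\begin{cases}0,&t\le\beta/2,\\ \min\{1,2t^2/\sigma^2\},&t>\beta/2,\end{cases}$$

where the second value is $1$ if $\sigma=0$. Let $\mathrm{Mask}(v)$ equal $v/\pi(\|v\|)$ with probability $\pi(\|v\|)$, and $0$ otherwise. As an estimate of $v$, it has bias at most $\beta/2$ and variance at most $\sigma^2/2$.

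Write $\pi_x$ and $\pi_y$ for the primal and dual versions. Both are nondecreasing. By the hypotheses of Theorem 2, both tend to $0$ as $t\to0$.

Fix $\delta\in(0,1/4]$. Given a query with secret entries $z=(x,y)$, let $\iota$ be the last position whose entry exceeds $\delta$ in absolute value, or $0$ if there is none. Let $z'$ be $z$ with all later entries set to zero. Split the requested partial gradient of $f_0$ at $z$ as $v_0+v_1+v_2$, where

- $v_0$ is the partial gradient at $z'$, restricted to positions up to $\iota$;
- $v_1$ is the rest of the partial gradient at $z'$, which has at most one nonzero entry by Lemma 4;
- $v_2$ is the remainder, so that $\|v_2\|\le12\delta\sqrt L$.

The reply is $v_0+\mathrm{Mask}(v_1)+\mathrm{Mask}(v_2)$, with independent coins, placed at the secret indices. A dual reply also includes $-\mu_0\mathbf y$. These estimators satisfy Definition 1.

If function values are supplied, return $f_0(z')-\frac{\mu_0}2\|\mathbf y\|^2$. Its error tends to zero uniformly as $\delta\to0$, so it meets any prescribed tolerance for small $\delta$.

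### B.4 Counting calls

Fix a successful algorithm, and let $N=N_x+N_y$. We compare its real run with an *ideal run* that uses the same seed, secrets and coins.

The ideal run keeps a counter $\chi$, initially $0$. At each call, it first sets all secret entries after position $\chi$ to zero. It then forms $\iota$, $z'$ and the reply as above, omitting $\mathrm{Mask}(v_2)$. The terms involving $\mu_0$ use the original query. If $\mathrm{Mask}(v_1)$ is nonzero at a position beyond $\chi$, the counter moves to that position.

In the ideal run, the new value of $\chi$ is determined without the secrets beyond its old value. The reply uses no secret beyond its new value. By induction, the secrets beyond $\chi$ are independent and uniform given the history.

Every block of a feasible point has norm at most $2n$. So the probability that some query or the output has a secret entry beyond the current $\chi$ of size greater than $\delta$ is at most

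$$\frac{4n^2L(N+1)}{\delta^2M}.$$

Generate the coins by comparing uniform variables with $\pi$. The probability that some coin could make $\mathrm{Mask}(v_2)$ nonzero is at most

$$N\max\{\pi_x(12\delta\sqrt L),\ \pi_y(12\delta\sqrt L)\}.$$

Choose $\delta$ small and then $M$ large, so that both probabilities are at most $1/20$.

Outside these two events the runs coincide, and $\chi<L$ at the end implies $\hat x_{J,n}\le1/4$. By Lemma 5 and Markov's inequality, the real run has $\hat x_{J,n}\le1/4$ with probability at most $20\epsilon=2/5$. Hence **the ideal run ends with $\chi=L$ with probability at least $1/2$.**

Since $\iota\le\chi$, Lemma 4 restricts how the counter can move.

- A dual call advances it by at most one, onto a dual coordinate. It advances onto a coordinate $y_{a,0}$ with conditional probability at most $\pi_y(\theta)$.
- A primal call advances it only to the next primal coordinate. It advances onto a coordinate $x_{s,0}$ with conditional probability at most $\pi_x(1)$.
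- The only way to skip positions is a *jump* from inside a path $y_a$, before its last position, to $x_a$. A primal call makes a jump with conditional probability at most $\pi_x(2A)$.

To reach $L$, the counter must visit every primal coordinate and every $y_{a,0}$. It must also cross each of the $Jn$ paths, either with at least $k$ dual calls or with a jump. Taking expectations of these counts, we obtain for every $k\ge1$

$$N_x\ge Jn,\qquad N_x\pi_x(1)\ge\frac J2,\qquad N_y\pi_y(\theta)\ge\frac{Jn}2,\qquad\frac{N_y}k+N_x\pi_x(2\theta k^2)\ge\frac{Jn}2 .\tag{13}$$

Since $\pi\le1$ and $\sigma^2\pi(t)\le2t^2$, the second and third inequalities give

$$N_x\ge\frac{J\sigma_x^2}4,\qquad N_y\ge\frac{Jn}2,\qquad N_y\ge\frac{Jn^2\sigma_y^2}4 .$$

Now choose $k=\lceil4N_y/(Jn)\rceil$, which is at most $6N_y/(Jn)$. The last inequality of (13) gives

$$N_x\,\pi_x(2\theta k^2)\ge\frac{Jn}4 .$$

This has two consequences. First, $\pi_x(2\theta k^2)>0$, so $4k^2>\beta_x\sqrt n$. Second, $32N_xk^4\ge Jn^2\sigma_x^2$. Substituting the upper bound on $k$,

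$$N_y\ge\frac{J\,n^{5/4}\beta_x^{1/2}}{12},\qquad N_xN_y^4\ge\frac{J^5n^6\sigma_x^2}{32\cdot6^4}.$$

Finally, $J\ge T/65000$, $n\ge R/5200$ and $(\beta_x,\sigma_x,\sigma_y)=(b,s_x,s_y)/50$. So $(CN_x/T,\,CN_y/T)$ satisfies (4) for an absolute constant $C$. ∎

## Appendix C. Remaining Proofs

**Proof of Theorem 3.** Take $\ell=\epsilon=1$, $d_x=d_y=1$ and $g=0$. Let $h$ be the indicator of $[-R/2,R/2]$. According to which bias is large, use one of the pairs

$$f_\pm=\tfrac12(x\mp3)^2-\tfrac12y^2\quad(\beta_x\ge3),\qquad f_\pm=\tfrac8R\,y\,(x\mp3)-\tfrac{32}{R^2}y^2\quad(\beta_y\ge24/R).$$

These functions satisfy Assumptions 1 and 2. In each case, the gradient of $(f_++f_-)/2$ is a valid reply for both signs. With this reply, the output has the same law under both.

For the first pair, the envelope gradient is $\frac23(x\mp3)$. For the second, it is the same quantity clipped to $[-4,4]$. At every $x$, the absolute values for the two signs sum to at least $4$. So one sign has expected gradient norm at least $2>\epsilon$. ∎

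**Proof of Corollary 2.** Each entry of a primal difference vector is within $\ell\mu_1/2+2\ell\mu_1$ of the partial derivative. The vector therefore has error at most $\beta_x$. The dual case is the same, and Theorem 1 gives the upper bounds.

For the lower bounds, note that the truncation error of each entry is at most $\ell\mu_1/2$. By choosing the evaluation errors at the points $(x+\mu_1e_i,y)$, one can therefore produce any vector within

$$\ell\mu_1/2=\beta_x/(6\sqrt{d_x})$$

of $\nabla_xf$ in the maximum norm. The same holds for $y$.

Take the instances and estimators of Appendix B with biases $\beta_x/9$ and $\beta_y/9$ and no variance. Choose $\delta$ so that also $12L\delta\le\min\{\beta_x,\beta_y\}/18$. Since $v_1$ has at most one nonzero entry and $\|v_2\|_1\le12L\delta$, the errors of the primal and dual replies have $\ell_1$-norm at most $\beta_x/9$ and $\beta_y/9$.

Rotate each of the two spaces by the orthogonal discrete cosine matrix, whose entries have size at most $\sqrt{2/d}$ in dimension $d$. Assumptions 1 and 2 are preserved. The primal error now has maximum norm at most

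$$\frac{\sqrt2\,\beta_x}{9\sqrt{d_x}}\le\frac{\beta_x}{6\sqrt{d_x}},$$

and likewise for the dual error. Thus every reply is a valid difference vector. Appendix B uses success only on these instances, so its bounds on $N_x$ and $N_y$ apply. ∎
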